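# Self-Correction from Coarse Models: A Sharp Accuracy Threshold for Learning from Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that maximizes a conservatively-extrapolated value function through a learned model stays close to the expert's states (Luo, Xu and Ma, 2019). The distance guaranteed by that theorem never drops below the model error, however many demonstrations are collected. We show that for smooth dynamics this floor disappears once the model error is below a fixed threshold, and we determine the threshold up to universal constants. Our policy magnifies its deviation from the nearest demonstration before querying the model. Below the threshold, with a value function learned by negative sampling, its error is $\tilde O(n^{-1/k})$ for $n$ demonstrations of intrinsic dimension $k$. This rate is minimax optimal up to logarithms. Above the threshold, no algorithm can avoid the floor.

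## 1 Introduction

A policy cloned from demonstrations makes small mistakes, and these take it to states where it was never trained. In continuous control the resulting error can grow exponentially with the horizon for every algorithm that sees only demonstrations (Simchowitz et al., 2025). Luo, Xu and Ma (2019), henceforth LXM, showed how a dynamical model helps. If values decrease away from the expert's states, then maximizing the value of the predicted next state steers the agent back.

The difficulty is that the model is inaccurate too. Suppose it has error $\delta_M$, and one step can reduce a deviation by a factor $\gamma$. The distance that LXM guarantee is then at least $2\delta_M/(1-\gamma)$. Higher precision therefore requires a better model away from the demonstrations, where additional demonstrations say little.

We show that a model of fixed accuracy is enough. Such a model cannot resolve the effect of a tiny deviation, but it can resolve the effect of a moderate deviation in the same direction. For smooth dynamics the two effects are nearly proportional. Our policy therefore enlarges its deviation from a demonstrated transition, queries the model there, and scales the answer back.

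Let $H$ bound the curvature of the dynamics, and let $\varepsilon$ be the radius within which deviations are correctable and the model is valid. The critical model error is

$$
\delta_\star=\min\Big\{(1-\gamma)\varepsilon,\ \frac{(1-\gamma)^2}{H}\Big\}. \tag{1.1}
$$

It depends on neither the horizon nor the desired precision.

We make three contributions:

1. For $\delta_M\le\delta_\star/32$, we remove the model error from both conclusions of LXM's main theorem. We also drop its Lipschitz assumptions on the learned value function and on the projection, and improve its factor $2$ in the time to the goal to $1+o(1)$ (Theorem 4.4).
2. We prove that the minimizer of their negative sampling loss is conservative enough for our theorem. This gives a finite-sample guarantee (Theorem 5.2).
3. For $\delta_M\ge54\delta_\star$, we show that every algorithm suffers an error of order $\delta_M/(1-\gamma)$. We also show that our rate in $n$ is optimal up to logarithms (Theorems 6.1 and 6.2).

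## 2 Related Work

**Imitation learning in continuous control.** Compounding errors can be avoided by querying the expert (Ross et al., 2011), matching its derivatives (Pfrommer et al., 2022), or using an oracle for stabilizing controllers (Block et al., 2023). Zhang et al. (2025) use action chunks when the system is open-loop stable, and otherwise inject noise while demonstrations are collected. Simchowitz et al. (2025) prove that clean demonstrations alone do not suffice for unstable systems, and remark that known dynamics would remove the obstruction. We quantify how well the dynamics must be known. Our threshold lower bound borrows their idea of amplifying a small statistical error through hidden rotations.

**Staying close to the data.** The conservative value function, negative sampling, the correctability assumption and the comparison argument in Lemma 4.6 come from LXM. Related methods use density-based Lyapunov functions (Kang et al., 2022) or corrective labels generated by a learned model (Ke et al., 2024). Pan et al. (2026) analyze a nearest-neighbor policy assuming a Lipschitz value function and a cover of the state space. Koochakzadeh and Makin (2026) certify Lyapunov decrease from demonstrations, given the input map and a coverage coefficient. We know of no earlier result that identifies the uniform model accuracy at which the imitation error can be driven to zero.

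**Control with inaccurate models.** Abbeel et al. (2006) and Fröhlich et al. (2022) shift a model so that it agrees with observed transitions. We anchor our model in the same spirit. A shift leaves the derivatives of the model unchanged, however, and our model need not even be continuous. Schimperna et al. (2025) obtain asymptotic stability from models whose error is proportional to the distance from an equilibrium. Lemma 4.5 produces such a bound around every demonstrated transition from any uniformly accurate model. The calculation behind it is the classical choice of a finite-difference step for a noisy function (see Moré and Wild, 2012). Xie and Guo (2000) found a different threshold, for the Lipschitz uncertainty that adaptive feedback can tolerate.

## 3 Problem Setup and Challenges

The dynamics $M^\star:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ are deterministic, and the goal states $\mathcal G$ are terminal. From every possible initial state, a deterministic expert $\pi_e$ reaches $\mathcal G$ within $T$ steps. Let $\mathcal U$ be the set of states on these trajectories, endpoints included. We write

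$$
F(u)=M^\star(u,\pi_e(u)),\qquad d(x)=\operatorname{dist}(x,\mathcal U),\qquad \mu=1-\gamma .
$$

With reward $-1$ per step, the expert's value $V^{\pi_e}$ lies in $[-T,0]$.

The learner receives a model $M$ and $n$ independent expert trajectories, and cannot interact with the environment before deployment. Let $S\subseteq\mathcal U$ be the set of demonstrated states. We call $S$ *$h$-dense* if every point of $\mathcal U$ is within $h$ of $S$. Norms are Euclidean, although Section 4 is valid for arbitrary norms.

**The guarantee of LXM.** Let $\Pi$ be the projection onto $\mathcal U$, and let $\pi_{\rm BC}$ be a cloned policy with error $\delta_\pi$ on $\mathcal U$. LXM study

$$
\pi(s)=\operatorname*{argmax}_{\|a-\pi_{\rm BC}(s)\|\le\zeta}V(M(s,a)),
\qquad V(x)=V^{\pi_e}(\Pi x)-\lambda d(x)\pm\delta_V. \tag{3.1}
$$

Their Theorem 4.4 assumes that $\pi_{\rm BC}$, $M^\star$ and $\Pi$ have Lipschitz constants $L_\pi$, $L_M$ and $L_\Pi$, and that both $V$ and $V^{\pi_e}$ are $L_V$-Lipschitz. It requires $\zeta$ large enough for the search region to contain a correcting action, and

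$$
\mu\varepsilon\lambda\ \ge\ 2L_VL_\Pi L_M\zeta+2\delta_V+2L_V\delta_M. \tag{3.2}
$$

It concludes that the policy stays within $\varepsilon$ of $\mathcal U$. If the expert gains value $\rho$ per step, the policy also comes within $\varepsilon$ of a state of value $-O(\varepsilon+\delta_\pi)$ in $2|V^{\pi_e}(s_0)|/\rho$ steps.

**An error floor from the model.** When $\mathcal U$ is bounded, (3.1) forces $L_V\ge\lambda$, so (3.2) gives $\varepsilon\ge2\delta_M/\mu$. The policy itself also has a floor. Take $M^\star((t,y),a)=(t+1,a)$ and $M((t,y),a)=(t+1,a+\delta_M)$, with an expert that keeps $y=0$ and with $\zeta\ge\delta_M$. Even with exact $V$ and $\pi_{\rm BC}$, policy (3.1) always plays $-\delta_M$.

**Restrictive regularity conditions.** If $\mathcal U$ is bounded and has at least two points, then also $L_\Pi\ge1$, and (3.2) gives $2L_M\zeta\le\mu\varepsilon$. Every action in the search region, including the cloned one, then lands within $\gamma\varepsilon+2L_M\zeta\le\varepsilon$ of $\mathcal U$. So the theorem as stated does not separate its policy from behavioral cloning. Giving $V$ and $V^{\pe}$ different constants, where $V^{\pe}$ denotes $V^{\pi_e}$, repairs this but leaves the floor. Moreover, a Lipschitz projection excludes merging trajectories, and LXM note that the sparse reward does not give a Lipschitz $V^{\pi_e}$.

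## 4 Theoretical Guarantees

We use only one property of the value function. Call $V$ *$\omega$-conservative* if there are $\lambda>0$ and $c\in\mathbb R$ such that

$$
d(x)\ \le\ c-V(x)/\lambda\ \le\ d(x)+\omega\qquad\text{for all }x. \tag{4.1}
$$

The function in (3.1) qualifies with $c=\delta_V/\lambda$ and $\omega=(T+2\delta_V)/\lambda$, which is small for large $\lambda$.

The policy has a magnification radius $\tau\in[0,\varepsilon]$ and uses the constant $L_c$ of Assumption 4.2 below. It reads $\pi_e(u)$ and $F(u)$ from the demonstrations. Write $p_u=(u,\pi_e(u))$.

> **Algorithm 1: Self-correction with a magnified model.** At state $s$:
>
> 1. Find a nearest state $u\in S$, called the *anchor*, and set $r=\|s-u\|$. If $u\in\mathcal G$, stop.
> 2. If $r=0$, play $\pi_e(u)$. Otherwise set $\theta=\max\{1,\tau/r\}$, define
> $$\widetilde M(q)=F(u)+\frac{M\big(p_u+\theta(q-p_u)\big)-F(u)}{\theta}$$
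> for state-action pairs $q$, and play
> $$\operatorname*{argmax}_{\|a-\pi_e(u)\|\le L_cr}V\big(\widetilde M(s,a)\big).$$
> 3. If $F(u)\in\mathcal G$, stop after this action.

Each candidate action costs one model evaluation, as in (3.1). We assume that the maximum is attained. Solving the maximization only to within $\lambda\omega'$ adds $\omega'$ to $\omega$.

Equip state-action pairs with the norm $\|(s,a)\|=\max\{\|s\|,\|a\|/L_c\}$. Let $B_u$ be the closed ball of radius $\varepsilon$ around $p_u$. The following assumptions are made for every $u\in\mathcal U\setminus\mathcal G$.

**Assumption 4.1 (Coarse local model).** $\|M-M^\star\|\le\delta_M$ on $B_u$.

**Assumption 4.2 (Local correctability).** Whenever $r=\|s-u\|\le\varepsilon$, some action $a_{\rm cx}$ satisfies $\|a_{\rm cx}-\pi_e(u)\|\le L_cr$ and $d(M^\star(s,a_{\rm cx}))\le\gamma r$. Here $\gamma\in(0,1)$.

Both follow from the assumptions of LXM, whose proof takes $\zeta\ge(L_c+L_\pi)\varepsilon+\delta_\pi$. Our only regularity condition concerns the true dynamics.

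**Assumption 4.3 (Regular dynamics).** On $B_u$, the map $M^\star$ is $L$-Lipschitz and has an $H$-Lipschitz derivative. The value $H=\infty$ means that differentiability is not assumed.

To measure time without a Lipschitz value function, we use the chains of dynamical systems theory (Conley, 1978). An *$\eta$-chain of length $j$ from $s_0$* is a sequence $u_0,\dots,u_{j-1}\in\mathcal U\setminus\mathcal G$ with $\|u_0-s_0\|\le\eta$ and

$$
F(u_t)\notin\mathcal G,\qquad \|u_{t+1}-F(u_t)\|\le\eta\qquad(0\le t<j-1).
$$

Let $T_\eta(s_0)$ be the supremum of these lengths. It is the longest time the expert can take when it is displaced by at most $\eta$ within $\mathcal U$ at every step. In particular, $T_0(s_0)$ is the expert's own time.

**Theorem 4.4.** *Suppose Assumptions 4.1–4.3 hold, $S$ is $h$-dense, and $V$ is $\omega$-conservative. Consider either of the following cases.*

- *(i) $H<\infty$ and $\delta_M\le\delta_\star/32$. Set $\tau=\min\{\varepsilon,\mu/(4H)\}$ and $R=2(h+\omega)/\mu$.*
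- *(ii) $H$ and $\delta_M$ are arbitrary. Set $\tau=0$ and $R=(2\delta_M+h+\omega)/\mu$.*

*Assume $R\le\varepsilon$. Let $\eta=(1+L)R$ and $r_t=\operatorname{dist}(s_t,S)$. Then Algorithm 1 has the following properties.*

1. *If $r_0\le\varepsilon$, then throughout the run*
$$d(s_t)\le r_t\le R+(1-\mu/2)^t(r_0-R)_+ .$$
*In particular, a run started in $\mathcal U$ stays within $R$ of $\mathcal U$.*

2. *If $s_0\in\mathcal U\setminus\mathcal G$ and $T_\eta(s_0)<\infty$, the run ends within distance $\eta$ of $\mathcal G$ after at most $T_\eta(s_0)$ steps.*

   *Suppose some $L_W$-Lipschitz function $W:\mathcal U\to(-\infty,0]$ satisfies $W(F(u))\ge W(u)+\rho$ whenever $u,F(u)\notin\mathcal G$, and that $L_W\eta<\rho$. Then*
$$T_\eta(s_0)\le\frac{|W(s_0)|+\rho}{\rho-L_W\eta}. \tag{4.2}$$

In case (i), neither conclusion contains $\delta_M$. The radius $R$ tends to zero with $h$ and $\omega$ while the model stays fixed.

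The progress hypothesis of LXM is the choice $W=V^{\pi_e}$. As $R\to0$, bound (4.2) then tends to $|V^{\pi_e}(s_0)|/\rho+1$. The extra step is the last one, for which no gain is assumed. If the task accepts states within $\eta$ of $\mathcal G$ and allows $T_\eta(s_0)$ steps, the policy succeeds.

Relative to LXM, density of $S$ replaces uniform accuracy of a cloned policy, and case (i) adds smoothness of $M^\star$. Theorem 6.1 with $H=\infty$ shows that the floor cannot be removed without a smoothness bound.

The proof, given in Appendix A, rests on two lemmas. The first turns an absolute model error into a relative one.

**Lemma 4.5.** *Suppose Assumptions 4.1 and 4.3 hold at $u$, with $H<\infty$. Let $r,\tau\in(0,\varepsilon]$, and define $\widetilde M$ as in Algorithm 1. If $\|q-p_u\|\le r$, then*

$$
\|\widetilde M(q)-M^\star(q)\|\le\Big(\frac{\delta_M}{\tau}+\frac{H\tau}{2}\Big)r .
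$$

**Lemma 4.6.** *Let $V$ satisfy (4.1), where $d$ may be the distance to any nonempty set. Suppose $\|\widetilde M(s,\cdot)-M^\star(s,\cdot)\|\le e$ on a set of actions $A$, and let $a$ maximize $V(\widetilde M(s,\cdot))$ over $A$. Then for every $a'\in A$,*

$$
d(M^\star(s,a))\le d(M^\star(s,a'))+2e+\omega .
$$

## 5 Learning from Finitely Many Demonstrations

**Learning the value function.** LXM assume that a conservative value function is given, and motivate negative sampling heuristically. We show that the exact minimizer of their loss satisfies (4.1).

List the demonstrated states as $z_1,\dots,z_N$, where $N\le n(T+1)$. Their values $v_i=V^{\pi_e}(z_i)$ can be read from the trajectories. With these targets and Gaussian perturbations, the negative sampling loss is

$$
\frac1N\sum_{i=1}^N\ \mathbb E_{x\sim\mathcal N(z_i,\sigma^2I)}\big(v_i-\lambda\|x-z_i\|-V(x)\big)^2 .
$$

Minimizing separately at each $x$ shows that its unique continuous minimizer is

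$$
\widehat V(x)=\sum_i w_i(x)\big(v_i-\lambda\|x-z_i\|\big),\qquad
w_i(x)=\frac{e^{-\|x-z_i\|^2/2\sigma^2}}{\sum_je^{-\|x-z_j\|^2/2\sigma^2}} .
$$

**Lemma 5.1.** *If $S$ is $h$-dense, then $\widehat V$ is $\omega$-conservative with $\omega=h+T/\lambda+\sigma\sqrt{2\log N}$.*

**Sample complexity.** Suppose the expert's states have intrinsic dimension $k$ in the following sense. For some $b>0$, all $u\in\mathcal U$ and all $r\in(0,1]$,

$$
\Pr\big[\text{an expert trajectory has a state within }r\text{ of }u\big]\ge br^k. \tag{5.1}
$$

**Theorem 5.2.** *Suppose Assumptions 4.1–4.3 and (5.1) hold, with $H<\infty$ and $\delta_M\le\delta_\star/32$. Let $\beta\in(0,1/2]$, and suppose*

$$
h_n:=4\Big(\frac{\log(n(T+1)/\beta)}{bn}\Big)^{1/k}\le\min\{1,\mu\varepsilon/6\}.
$$

*Choose $\lambda\ge2T/h_n$ and $\sigma>0$ with $\sigma\sqrt{2\log N}\le h_n/2$. With probability at least $1-\beta$, Algorithm 1 with $V=\widehat V$ and $\tau$ as in case (i) satisfies both conclusions of Theorem 4.4 with $R=6h_n/\mu$, simultaneously for all initial states.*

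For a given $b$, this radius depends on the horizon only logarithmically and does not depend on the ambient dimension. The constant $b$ can itself be small when the expert's trajectories spread out.

**Corrections that take several steps.** Recent work typically assumes a stabilizing expert rather than one-step correctability. Applying the two lemmas to blocks of actions covers that setting too, without (5.1) and without open-loop stability.

**Corollary 5.3.** *Consider a task with fixed horizon $T$ and no terminal states. In the norm $\max\{\|s\|,\|a\|\}$, suppose $M^\star$ is globally $L$-Lipschitz with an $H$-Lipschitz derivative, $H<\infty$, and $M$ has error at most $\delta_M$ within $\varepsilon$ of the demonstrated pairs. Suppose $\pi_e$ is globally $L$-Lipschitz and*

$$
\|F^t(s)-F^t(s')\|\le C\varrho^t\|s-s'\|\qquad\text{for all }s,s',t,
$$

*where $L,C\ge1$ and $\varrho\in(0,1)$. There are $c,K>0$, depending only on $(L,H,C,\varrho,\varepsilon)$, and a policy built from $M$ and the demonstrations, with the following property. If $\delta_M\le c$ and the distance $r_0$ from $s_0$ to the nearest demonstrated initial state is at most $c$, then*

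$$
\sum_{t=0}^T\|s_t-F^t(s_0)\|\le Kr_0 .
$$

## 6 Lower Bounds

In this section a learner sees $M$, the demonstrations and the problem constants. Its policy may be randomized and may depend on the whole history.

**The threshold is sharp.** Above a constant multiple of $\delta_\star$, no number of demonstrations removes the floor.

**Theorem 6.1.** *Fix $\gamma\in(0,1)$, $H\in(0,\infty]$ and $\varepsilon,h,\delta_M>0$ with $\delta_M\ge54\delta_\star$. For every $n$ there is $t_0=O(\log(n+1))$, with a constant depending only on the fixed parameters, such that the following holds.*

*For every $T\ge t_0$ and every learner, some instance satisfies Assumptions 4.1–4.3 with $L_c=1$ and $L=6$, always has $h$-dense demonstrations, and has*

$$
\Pr\Big[d(s_t)\ge\frac{\delta_M}{3(1-\gamma)}\ \text{ for all }t_0\le t\le T\Big]\ge\frac38 .
$$

*The instance has dimension $O(\mu^{-1}\log(T+1))$. The bound holds even if the learner is given $\mathcal U$, and hence a $0$-conservative value function.*

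Theorems 4.4 and 6.1 locate the threshold up to universal constants, jointly in $\gamma$, $\varepsilon$ and $H$. For $\delta_M\le\delta_\star/32$, the achievable error tends to zero with $h$ and $\omega$, uniformly in the horizon. For $54\delta_\star\le\delta_M\le\mu\varepsilon/3$, its limit is $\Theta(\delta_M/\mu)$, which case (ii) attains.

**The rate is optimal.** Even an exact model does not improve the exponent in Theorem 5.2.

**Theorem 6.2.** *For each $k\ge1$ there are $b_k,c_k>0$ such that the following holds. For every $n$ and every learner, some instance with affine dynamics and $M=M^\star$ satisfies Assumption 4.2 with $\gamma=1/2$ and $L_c=1$, satisfies (5.1) with $b=b_k$, and has*

$$
\Pr\big[d(s_1)\ge c_kn^{-1/k}\big]\ge3/8 .
$$

## 7 Conclusion

For smooth dynamics, self-correction needs only a model of fixed accuracy, of order $\delta_\star$. Beyond that point the demonstrations determine the precision, and negative sampling attains the optimal rate up to logarithms. Our argument uses exact demonstrated transitions and the exact minimizer of the value loss. Noisy transitions, restricted value classes and the exact constant in the threshold remain open.

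## A Missing Proofs in Section 4

**Proof of Lemma 4.5.** If $r\ge\tau$, then $\widetilde M=M$ and the error is at most $\delta_M\le\delta_Mr/\tau$.

Otherwise $\theta=\tau/r$. Put $v=q-p_u$. Since $\theta\|v\|\le\tau\le\varepsilon$, the segment from $p_u$ to $p_u+\theta v$ lies in $B_u$. Replacing $M$ by $M^\star$ in the definition of $\widetilde M(q)$ therefore changes it by at most $\delta_M/\theta=\delta_Mr/\tau$. Because $F(u)=M^\star(p_u)$, the remaining error is

$$
\frac{M^\star(p_u+\theta v)-M^\star(p_u)}{\theta}-\big(M^\star(p_u+v)-M^\star(p_u)\big)
=\int_0^1\big[DM^\star(p_u+t\theta v)-DM^\star(p_u+tv)\big]v\,dt .
$$

Its norm is at most $H(\theta-1)r^2/2\le H\tau r/2$. ∎

**Proof of Lemma 4.6.** By (4.1) and the optimality of $a$,

$$
d(\widetilde M(s,a))\le c-\frac{V(\widetilde M(s,a))}{\lambda}
\le c-\frac{V(\widetilde M(s,a'))}{\lambda}\le d(\widetilde M(s,a'))+\omega .
$$

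Since $d$ is $1$-Lipschitz, replacing $\widetilde M$ by $M^\star$ costs at most $e$ at each end. ∎

**Proof of Theorem 4.4.** Consider a step with anchor $u_t\notin\mathcal G$ and $r_t\le\varepsilon$. If $r_t=0$, the next state is $F(u_t)\in S$, so $r_{t+1}=0$.

Otherwise the search region contains the action $a_{\rm cx}$ of Assumption 4.2. Every pair $(s_t,a)$ with $a$ in this region is within $r_t$ of $p_{u_t}$. Let $e_t$ bound the error of $\widetilde M$ on these pairs. Density of $S$ and Lemma 4.6 give

$$
r_{t+1}\le d(s_{t+1})+h\le\gamma r_t+2e_t+\omega+h. \tag{A.1}
$$

In case (i), we have $H\tau/2\le\mu/8$. Also $\tau\ge\delta_\star/(4\mu)$, so $\delta_M/\tau\le\mu/8$. Lemma 4.5 allows $e_t=\mu r_t/4$, and (A.1) becomes

$$
r_{t+1}-R\le(1-\mu/2)(r_t-R).
$$

In case (ii), we have $\widetilde M=M$ and $e_t=\delta_M$, so $r_{t+1}-R\le\gamma(r_t-R)$.

In all cases $(r_{t+1}-R)_+\le(1-\mu/2)(r_t-R)_+$. In particular $r_{t+1}\le\max\{r_t,R\}\le\varepsilon$, and induction proves the bound in part 1. If $s_0\in\mathcal U$, then $r_0\le h\le R$, so $r_t\le R$ throughout.

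For part 2, each executed step satisfies

$$
\|s_{t+1}-F(u_t)\|=\|M^\star(s_t,a_t)-M^\star(p_{u_t})\|\le LR .
$$

Hence $\|u_{t+1}-F(u_t)\|\le(1+L)R=\eta$. Also $\|u_0-s_0\|\le\eta$. If the policy executes $j$ steps, the stopping rules ensure that $u_0,\dots,u_{j-1}$ is an $\eta$-chain. Thus $j\le T_\eta(s_0)$.

When the run ends, the state is in $\mathcal G$, or within $R$ of an anchor in $\mathcal G$, or within $LR$ of a point $F(u_t)\in\mathcal G$. In each case it is within $\eta$ of $\mathcal G$.

Finally, along any $\eta$-chain of length $j$ we have $W(u_0)\ge W(s_0)-L_W\eta$ and $W(u_{t+1})\ge W(u_t)+\rho-L_W\eta$. Therefore

$$
0\ge W(u_{j-1})\ge W(s_0)-\rho+j(\rho-L_W\eta),
$$

which proves (4.2). ∎

## B Missing Proofs in Section 5

**Proof of Lemma 5.1.** Fix $x$, and put $\ell_i=\|x-z_i\|$ and $r=\min_i\ell_i$. The denominator of $w_i$ is at least $e^{-r^2/2\sigma^2}$, so

$$
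\ell_i^2-r^2\le2\sigma^2\log(1/w_i).
$$

Average this with weights $w_i$. Since the entropy of $w$ is at most $\log N$, we get $\sum_iw_i\ell_i^2\le r^2+2\sigma^2\log N$. By Jensen's inequality,

$$
r\le\sum_iw_i\ell_i\le r+\sigma\sqrt{2\log N}.
$$

Now $v_i\in[-T,0]$ and $d(x)\le r\le d(x)+h$, so (4.1) holds with $c=0$. ∎

**Proof of Theorem 5.2.** Put $p=b(h_n/4)^k=\log(n(T+1)/\beta)/n$, and note that $p\ge1/n$. Let $P\subseteq\mathcal U$ be a maximal set with pairwise distances greater than $h_n/2$.

The closed balls of radius $h_n/4$ around $P$ are disjoint. A trajectory visits each with probability at least $p$, and visits at most $T+1$ of them. Hence $|P|\le(T+1)/p\le n(T+1)$.

The probability that some ball is missed by all demonstrations is at most $|P|e^{-np}\le\beta$. If none is missed, maximality of $P$ shows that $S$ is $h_n$-dense. Lemma 5.1 then allows $\omega=2h_n$, and case (i) of Theorem 4.4 applies with $R=6h_n/\mu\le\varepsilon$. ∎

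**Proof of Corollary 5.3.** Let $(u_t)$ be the demonstration whose initial state is nearest to $s_0$. Choose $\ell$ with $C\varrho^\ell\le1/2$. Treat a block of $\ell$ actions as one action, with norm $\max_i\|a_i\|$, and use the pair norm of Section 4 with $L_c=LC$. Let $\Phi^\star$ and $\Phi$ be the $\ell$-step rollouts of $M^\star$ and $M$.

True rollouts of at most $\ell$ steps are $L'$-Lipschitz, where $L'=L^\ell L_c$. By the chain rule, $D\Phi^\star$ is $H'$-Lipschitz for some $H'>0$ depending only on $L,H,\ell,L_c$.

Put $\varepsilon'=\varepsilon/(2L')$ and $\delta'=\ell L^\ell\delta_M$. For an input within $\varepsilon'$ of a demonstrated block, the true states and the actions stay within $\varepsilon/2$ of the demonstration. As long as the model is queried in its region of accuracy, the discrepancy between the two rollouts satisfies $e_0=0$ and $e_{j+1}\le Le_j+\delta_M$. If $\delta'\le\varepsilon/2$, induction shows that all queries lie in that region and that $\|\Phi-\Phi^\star\|\le\delta'$.

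Take $\tau=\min\{\varepsilon',1/(8H')\}$. Choose $c\le\varepsilon'$ so that $\delta_M\le c$ implies $\delta'\le\tau/16$. At the start $t$ of each block, apply step 2 of Algorithm 1 to $\Phi$, with anchor $u_t$, successor $u_{t+\ell}$ and $V(x)=-\|x-u_{t+\ell}\|$.

Let $r=\|s_t-u_t\|\le\varepsilon'$. The block that the expert would play from $s_t$ is within $L_cr$ of the demonstrated block, and ends within $r/2$ of $u_{t+\ell}$. Lemma 4.5 bounds the error of the magnified model by $r/8$. Lemma 4.6, applied to the set $\{u_{t+\ell}\}$ with $\omega=0$, gives

$$
\|s_{t+\ell}-u_{t+\ell}\|\le3r/4 .
$$

In a final incomplete block, replay the demonstrated actions. Within any block the deviation is at most $L'$ times its initial value. Hence $\sum_t\|s_t-u_t\|\le4\ell L'r_0$. Adding $\sum_t\|u_t-F^t(s_0)\|\le Cr_0/(1-\varrho)$ completes the proof. ∎

## C Missing Proofs in Section 6

**Proof of Theorem 6.1.**

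*Construction.* Set

$$
\kappa=\max\Big\{\frac{\delta_M}{3\mu},\frac{18\mu}{H}\Big\},\qquad
\Lambda=3\varepsilon+\kappa,\qquad
m=\Big\lceil\frac8\mu\log(32T)\Big\rceil,\qquad
\Psi(y)=\frac{y}{\sqrt{1+\|y\|^2/\kappa^2}} .
$$

States are $(x,y)\in\mathbb R\times\mathbb R^m$, and actions lie in $\mathbb R^m$. A state belongs to layer $j\in\{0,\dots,T\}$ if $j\Lambda$ is nearest to $x$, with ties broken arbitrarily.

Let $\Delta=h/(8n)$. The initial state is uniform on the points $(0,i\Delta e_1)$, $1\le i\le8n$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. For signs $\xi_i$, define

$$
g(y)=\sigma_0\sum_{i=1}^{8n}\xi_i\,\varphi\big(\langle y,e_1\rangle/\Delta-i\big),\qquad
\sigma_0=c_0\min\{\delta_M,\Delta,H\Delta^2\}.
$$

For a small universal constant $c_0\le1/3$, we have $|g|\le\delta_M$, the function $g$ is $1$-Lipschitz, and $\nabla g$ is $H$-Lipschitz.

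From layer $j<T$, both $M^\star$ and $M$ set the first coordinate to $(j+1)\Lambda$. For orthogonal matrices $Q_1,\dots,Q_{T-1}$, their second coordinates are as follows.

| Layer | $M^\star$ | $M$ |
|---|---|---|
| $0$ | $a-g(y)e_1$ | $a$ |
| $1\le j<T$ | $\gamma y+3\mu\Psi(y)+3\mu Q_j\Psi(a)$ | $\gamma y+3\mu\Psi(y)$ |

States in layer $T$ do not move, and $\mathcal G=\{(T\Lambda,0)\}$. The expert first plays $g(y)e_1$ and then plays $0$, so it visits $(\Lambda,0),\dots,(T\Lambda,0)$.

Neither $M$ nor $\mathcal U$ depends on the signs or the matrices. The initial states have diameter less than $h$, so even one demonstration is $h$-dense.

*The assumptions hold.* Each ball $B_u$ lies over a single layer. In layer $0$, the model error is at most $\delta_M$ and the action $g(y)e_1$ is an admissible correction. The dynamics there are $2$-Lipschitz with an $H$-Lipschitz derivative.

In a later layer, the action $a=-Q_j^\top y$ has norm $\|y\|$ and sends $y$ to $\gamma y$. This gives Assumption 4.2.

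The model error on $B_u$ is at most $3\mu\min\{\varepsilon,\kappa\}$. If $\delta_M\ge54\mu^2/H$, then $3\mu\kappa=\delta_M$. Otherwise $\delta_M\ge54\delta_\star$ forces $\delta_M\ge54\mu\varepsilon$. In both cases Assumption 4.1 holds.

For Assumption 4.3, write $\Psi(y)=\kappa\psi(y/\kappa)$, where $\psi(z)=z/w$ and $w=\sqrt{1+\|z\|^2}$. The derivative $D\psi=I/w-zz^\top/w^3$ has norm at most $1$, and

$$
D^2\psi[v,v']=-\frac{\langle z,v'\rangle v+\langle z,v\rangle v'+\langle v,v'\rangle z}{w^3}
+\frac{3\langle z,v\rangle\langle z,v'\rangle z}{w^5}.
$$

Thus $\|D^2\psi\|\le6\|z\|/w^3\le3$. It follows that $M^\star$ has Lipschitz constant $\gamma+6\mu\le6$, and its derivative has Lipschitz constant $18\mu/\kappa\le H$.

*The first step creates an error.* Draw the signs uniformly and the matrices from Haar measure, all independently. With probability at least $7/8$, the test initial state appears in no demonstration. Its sign is then independent of the first action $a_0$. At least one of the vectors $a_0\pm\sigma_0e_1$ has norm at least $\sigma_0$. Writing $y_t$ for the second coordinate of $s_t$, we get

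$$
\Pr[\|y_1\|\ge\sigma_0]\ge7/16 .
$$

*Later steps amplify it.* Let $v_j=\gamma y_j+3\mu\Psi(y_j)$. Its norm increases with $\|y_j\|$. For $\|y_j\|\le\kappa$, it is at least $(\gamma+3\mu/\sqrt2)\|y_j\|$. Therefore

$$
\|v_j\|\ge(1+\mu)\min\{\|y_j\|,\kappa\}.
$$

The matrix $Q_j$ affects neither the demonstrations nor earlier steps, so it is independent of $(y_j,a_j)$. Conditionally on these, $Q_j\Psi(a_j)$ is either zero or has a uniformly distributed direction $\vartheta$.

For every unit vector $e$ and $\alpha\in(0,1)$, the spherical cap bound states that $\Pr[|\langle\vartheta,e\rangle|>\alpha]\le2e^{-m\alpha^2/2}$ (Ball, 1997, Lemma 2.2). Apply it with $\alpha^2=\mu/4$ and $e$ the direction of $v_j$. The component of $v_j$ orthogonal to $\vartheta$ is unaffected by the action. So, except with probability $1/(16T)$,

$$
\|y_{j+1}\|\ge\sqrt{1-\mu/4}\,\|v_j\|\ge(1+\mu/2)\min\{\|y_j\|,\kappa\}.
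$$

By a union bound, with probability at least $7/16-1/16=3/8$,

$$
\|y_t\|\ge\min\{\sigma_0(1+\mu/2)^{t-1},\kappa\}\qquad(1\le t\le T).
$$

Set $t_0=1+\lceil(4/\mu)\log(\kappa/\sigma_0)\rceil=O(\log(n+1))$. For $t\ge t_0$, we obtain $d(s_t)\ge\min\{\|y_t\|,\Lambda\}\ge\kappa\ge\delta_M/(3\mu)$. This probability bound holds on average over the signs and matrices, so it holds for some fixed choice of them. ∎

**Proof of Theorem 6.2.** States are $(c,x,y)\in\mathbb R\times\mathbb R^k\times\mathbb R$, actions are scalar, and

$$
M^\star((c,x,y),a)=M((c,x,y),a)=(1,x/2,a).
$$

The initial state is $(0,x,0)$ with $x$ uniform on $[0,2]^k$. For an unknown $1$-Lipschitz function $g$ on $[0,1]^k$, the expert plays $g(x/2)$. The goal set is $\mathcal G=\{(1,z,g(z)):z\in[0,1]^k\}$. Since $g$ is $1$-Lipschitz, (5.1) holds with a constant depending only on $k$.

To check correctability, let $(c,x,y)$ be at distance $r$ from an initial state, and let $\hat x$ be the projection of $x$ onto $[0,2]^k$. The action $g(\hat x/2)$ is within $r/2$ of the expert's action at that initial state. It leads to a state within $\|x-\hat x\|/2\le r/2$ of $\mathcal G$.

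Now divide $[0,1]^k$ into cubes of side $1/J$, where $J=\lceil(8n)^{1/k}\rceil$. On each cube $Q$ set $g(z)=\xi_Q\operatorname{dist}(z,\partial Q)$, with independent uniform signs $\xi_Q$. This function is $1$-Lipschitz.

The test point $z=x/2$ lies in a cube containing no demonstration with probability at least $7/8$. It is at distance at least $1/(16kJ)$ from the boundary of its cube with probability at least $7/8$. When both events occur, the sign of that cube is independent of the learner's action $a$. Hence

$$
\Pr\big[|a-g(z)|\ge1/(16kJ)\big]\ge\tfrac34\cdot\tfrac12=\tfrac38 .
$$

The state $(1,z,a)$ is at distance at least $|a-g(z)|/\sqrt2$ from $\mathcal G$, and at least $1$ from the initial states. Since $J\le2(8n)^{1/k}$, the displayed event implies $d(s_1)\ge c_kn^{-1/k}$. Averaging over the signs gives a fixed instance with the same bound. ∎
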